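\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
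\newcommand{\dQ}{\delta_{\cQ}}
\newcommand{\bdQ}{\bar\delta_{\cQ}}
\newcommand{\Ccol}{C_{\mathrm{col}}}
\newcommand{\Cseq}{C_{\mathrm{seq}}}

\begin{document}

\title{Collective attacks decide whether device-independent key exists, but not its rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what security against collective (IID) attacks implies for device-independent key distribution when arbitrary two-way post-processing is allowed. We consider a single run of a protocol, with finite alphabets and quantum devices of any finite dimension. If some protocol turns a given behaviour into one key bit with error $1/100$ against collective attacks, we show that another turns it into key at a positive rate, with exponentially small error, against all sequential and parallel devices. The rate we obtain is not explicit. The proof goes through an entropy accumulation theorem for sparsely sampled blocks of rounds, which rests on a dimension-free de Finetti theorem with quantum side information. We also show that the rate cannot in general be preserved. For every $K$ there is a quantum behaviour whose key capacity is at least $K$ against collective attacks and at most $2$ against sequential devices whose two boxes share a memory.
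\end{abstract}

\section{Introduction}

In device-independent quantum key distribution, Alice and Bob each operate an untrusted box. In round $i$ they enter inputs $X_i,Y_i$ and obtain outputs $A_i,B_i$. From the records $Z_i=(X_i,Y_i,A_i,B_i)$ they try to distil a key that is secret from an adversary, Eve, who built the boxes and kept a quantum system $E$.

Protocols are usually analysed first against \emph{collective attacks}, where the rounds are independent copies of one state $\nu_{ZE}$. Suppose that Alice and Bob form $m$ blocks of $k$ rounds and discuss each block in public, which produces a transcript $T$ and leaves Alice with a private value $U$. The Asymptotic Equipartition Property~\cite{TCR09} then evaluates the smooth min-entropy, which governs the key length:
\begin{equation}\label{eq:aep}
H_{\min}^\eps(U_1^m|T_1^mE_1^{km})=m\,H(U|TE_1^k)_{\nu^{\otimes k}}+O(\sqrt m)\ .
\end{equation}

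For trusted devices of known dimension, de Finetti theorems extend such an analysis to general attacks~\cite{Ren05,CKR09}. Dupuis, Fawzi and Renner~\cite{DFR20} pointed out that no such argument was available for untrusted devices, and proved the entropy accumulation theorem in its place. For the standard one-way protocols it shows that general attacks allow the same asymptotic rate as collective ones~\cite{AFRV19}. That theorem and its generalisation~\cite{MFSR22} have three requirements. The rounds must be generated in sequence. The announcements must obey a Markov or non-signalling condition, which typically fails when they depend on the outputs. Finally, the entropy bound for a step must hold whatever the device does during that step. If a step has $k>1$ rounds, a bound for $\nu^{\otimes k}$ is therefore not enough. Advantage distillation~\cite{TLR20}, the basic form of two-way post-processing, meets neither of the last two requirements.

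In this work we compare collective and general attacks for arbitrary protocols. For a quantum behaviour $P(a,b|x,y)$, let $\Ccol(P)$ be the key capacity against collective attacks. Let $\Cseq(P)$ be the capacity against sequential devices whose boxes share a memory, which is the model of~\cite{AFRV19}. We prove that
\begin{equation}\label{eq:iff}
\Ccol(P)>0\quad\Longleftrightarrow\quad \Cseq(P)>0
\end{equation}
for every $P$ (Theorem~\ref{thm:key} and Corollary~\ref{cor:iff}). The same protocol is secure against parallel devices, which receive all their inputs at once. So the optimal noise threshold of any family of behaviours is the same against collective, sequential and parallel attacks. In contrast, for every $K$ there is a behaviour with
\begin{equation}\label{eq:gap}
\Ccol(P)\geqslant K\qquad\text{and}\qquad \Cseq(P)\leqslant 2
\end{equation}
(Theorem~\ref{thm:gap}). Hence no extension of entropy accumulation can preserve the collective rate, or a fixed fraction of it, for all behaviours.

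The equivalence~\eqref{eq:iff} follows from our main theorem (Theorem~\ref{thm:main}). Let Alice and Bob run any device for $n$ rounds on independent random inputs. Afterwards they form $m\leqslant\gamma n$ blocks from randomly chosen positions $I_1^m$ and keep all other data private. For every $\xi>0$, if the constant $\gamma>0$ is small enough, then
\begin{equation}\label{eq:informal}
H_{\min}^\eps(U_1^m|I_1^mT_1^mE)\geqslant m\Bigl(\inf_\nu H(U|TE_1^k)_{\nu^{\otimes k}}-\xi\Bigr)-O\Bigl(\log\frac2\eps\Bigr)\ ,
\end{equation}
where $\nu$ ranges over the states of one-round devices. None of the three requirements above remains. The constant $\gamma$ comes from a compactness argument, so the result concerns feasibility and does not give practical key lengths.

To see what is at stake when $k>1$, suppose that Eve knows a uniformly random bit string up to a global flip. She knows nothing about any single bit, but she knows the parity of every pair. Her information about a random pair is thus far from two copies of her information about one bit. Once one further bit is revealed to her, the product structure is restored. Our de Finetti theorem (Theorem~\ref{thm:definetti}) says that, as far as entropies are concerned, a bounded number of revealed positions and a post-selection always suffice. This holds even if $E$ is a quantum system of unbounded dimension.

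The closest earlier result is due to Sandfuchs and Renner~\cite{SR26}. They use sampling to remove the Markov condition, with explicit constants, and thereby secure the protocol with random post-selection~\cite{XZZP22}. Their theorem concerns sequential devices and assumes an entropy bound for each round and each state of the memory, so the first and third requirements remain. Parallel devices have been treated for protocols based on the magic square~\cite{JMS20,Vid17} and on the CHSH game~\cite{MD25}. The latter work also samples, and obtains a rate that depends on the security parameter. De Finetti reductions for conditional distributions appear in~\cite{AFR15,JT21}. Attacks that leak earlier outputs through later announcements were given in~\cite{BCK13}, for devices that are reused, and in~\cite{SW23}, for one particular protocol. The attack behind~\eqref{eq:gap} has the same flavour, but works within one run against every protocol.

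The proof of~\eqref{eq:informal} has three parts. The exact R\'enyi chain rule of~\cite{DFR20} splits the entropy into $m$ terms, each evaluated on a reweighted state. We show that each term is close to the entropy of a \emph{fresh} block, drawn from a state that Eve can reach by reading few positions and post-selecting. The de Finetti theorem replaces this block by independent copies of one round. Techniques from parallel repetition~\cite{JPY14,CS14} then show that this round is close to the output of a one-round device.

\paragraph{Paper organisation:} Section~\ref{sec:prelim} fixes the model. The de Finetti theorem is proved in Section~\ref{sec:definetti} and the main theorem in Section~\ref{sec:main}. Section~\ref{sec:app} derives~\eqref{eq:iff} and~\eqref{eq:gap}, and Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app:oa} states the facts on operator algebras that we use, and Appendix~\ref{app:tilt} contains the third part of the proof.

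\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Alphabets are finite and quantum systems are finite-dimensional. We write $[n]=\{1,\dots,n\}$, $Z_1^n=(Z_1,\dots,Z_n)$ and $Z_S=(Z_i)_{i\in S}$, and $\log$ has base $2$. A state $\rho_{ZE}=\sum_z\proj z\otimes\rho_z$ that is classical on $Z$ is identified with its \emph{blocks} $\rho_z$. All states below are classical on the $Z$ registers. An event $\Omega$ has probability $\rho[\Omega]$, and $\rho_{|\Omega}$ is the normalised conditional state. The \emph{distance} between two states is $\frac12\|\rho-\sigma\|_1$.

A \emph{sample} from $Z_1^n\in\cZ^n$ is a pair $(I,Z_I)$, where $I\in[n]$ is uniform and independent of everything else. In a \emph{noisy sample}, $Z_I$ is replaced with probability $\frac12$ by a uniform element of $\cZ$. We set $\zeta=\log(2|\cZ|)$.

A \emph{block map} is a classical channel $c(u,t|z_1^k)$ from $\cZ^k$ to $\cU\times\cT$. For a state $\theta$ on $Z_1^kE$, we write $H_c(\theta)$ for the conditional von Neumann entropy $H(U|TE)$ after $c$ has been applied to $Z_1^k$.

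\subsection{Devices}

A \emph{device} consists of two boxes $Q_A,Q_B$, which start in an arbitrary joint state with $E$. Its $n$ rounds are divided into consecutive \emph{batches}. In each batch, each box receives all its inputs for that batch and produces the outputs by a local quantum instrument. Between batches an arbitrary channel acts jointly on $Q_AQ_B$. The system $E$ is not touched.\footnote{The protocol of Theorem~\ref{thm:key} announces nothing before the last round is over. Any systems that Eve might send to the boxes between rounds can then be prepared in advance.} The device is \emph{sequential} if every batch has one round, and \emph{parallel} if there is one batch. In a \emph{collective attack}, every round uses a fresh copy of the same tripartite state and the same measurements.

Fix a product distribution $\mu=\mu_X\times\mu_Y$, and let $\cZ$ be the set of records $(x,y,a,b)$. A \emph{device state} is the state $\rho_{Z_1^nE}$ produced by a device on inputs drawn from $\mu^{\otimes n}$. The set of one-round device states is denoted by $\cQ$. Its elements have the blocks
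\[
\nu_{(x,y,a,b)}=\mu(x,y)\,\tr_{Q_AQ_B}\bigl[(M^x_a\otimes N^y_b)\,\psi_{Q_AQ_BE}\bigr]\ ,
\]
where $M^x$ and $N^y$ are POVMs.

Operations on $E$ commute with the device. A completely positive map on $E$, followed by normalisation, therefore turns a device state into another one with the same batches. Let $\dQ(\omega_{ZE})$ be the infimum of the distances from $\omega_{ZE}$ to elements of $\cQ$ on the same system $E$. This function is $1$-Lipschitz and does not increase under channels on $E$. It is convex, because the boxes may share randomness. For a state on $Z_1^nE$ we put
\[
\bdQ(\omega)=\frac1n\sum_{i=1}^n\dQ(\omega_{Z_iE})\ .
\]

\subsection{Entropic quantities}

The smooth min-entropy $H^\eps_{\min}$ is defined with the purified distance~\cite{Tom16}, and $D$ is the relative entropy. For $\alpha\in(1,2)$ and $\alpha'=\frac{\alpha-1}\alpha$, let
\[
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\tr\bigl(\sigma^{-\alpha'/2}\rho\,\sigma^{-\alpha'/2}\bigr)^\alpha\ .
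\]
We set $H_\alpha(A|B)=-D_\alpha(\rho_{AB}\|\id\otimes\rho_B)$ and $H^\uparrow_\alpha(A|B)=-\inf_{\sigma_B}D_\alpha(\rho_{AB}\|\id\otimes\sigma_B)$.

\begin{lemma}[Lemma 3.1 of~\cite{DFR20}]\label{lem:chain}
For states $\rho_{A_1A_2B}$ and $\sigma_B>0$,
\[
D_\alpha(\rho_{A_1B}\|\id\otimes\sigma_B)-D_\alpha(\rho_{A_1A_2B}\|\id\otimes\sigma_B)=H_\alpha(A_2|A_1B)_{\hat\rho}\ ,
\]
where $\hat\rho=\hat\rho_{A_1B}^{1/2}\rho_{A_1B}^{-1/2}\rho_{A_1A_2B}\rho_{A_1B}^{-1/2}\hat\rho_{A_1B}^{1/2}$ and $\hat\rho_{A_1B}$ is the normalisation of $(\rho_{A_1B}^{1/2}\sigma_B^{-\alpha'}\rho_{A_1B}^{1/2})^\alpha$.
\end{lemma}

We also use Lemmas B.9, B.5 and B.10 of~\cite{DFR20}, which state that
\begin{align}
H_\alpha(A|B)&\geqslant H(A|B)-(\alpha-1)\log^2(1+2d_A)\qquad\text{if }\alpha<1+1/\log(1+2d_A)\ ,\label{eq:b9}\\
H^\uparrow_\alpha(A|B)_{\rho_{|\Omega}}&\geqslant H^\uparrow_\alpha(A|B)_\rho-\tfrac\alpha{\alpha-1}\log\tfrac1{\rho[\Omega]}\ ,\label{eq:b5}\\
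H^\eps_{\min}(A|B)&\geqslant H^\uparrow_\alpha(A|B)-\tfrac1{\alpha-1}\log\tfrac2{\eps^2}\ ,\label{eq:b10}
\end{align}
with $d_A=\dim A$. Finally, two states at distance at most $\delta\leqslant1$ satisfy~\cite{Win16}
\begin{equation}\label{eq:afw}
|H(A|B)_\rho-H(A|B)_\sigma|\leqslant2\delta\log d_A+(1+\delta)\log(1+\delta)-\delta\log\delta\ .
\end{equation}

\section{A de Finetti theorem with quantum side information}\label{sec:definetti}

In this section $\omega_{Z_1^nE}$ is arbitrary and need not come from a device. We derive two states from it.
\begin{itemize}
\item $\omega^{[k]}$ is the state of $k$ sampled values. The side information consists of $E$ and the $k$ positions.
\item $\omega^{\langle L\rangle}$ is the state of one sampled value. The side information consists of $E$, the position, and $L$ further samples (positions and values).
\end{itemize}
A state is \emph{$L$-accessible} from $\omega$ if it is obtained from $\omega^{\langle L\rangle}$ by a trace non-increasing completely positive map on the side information that succeeds with probability at least $2^{-L}$, followed by normalisation.

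\begin{theorem}\label{thm:definetti}
For every block map $c$ and every $\xi>0$ there is an integer $L$ with the following property. For all $n$, all $E$ and all states $\omega_{Z_1^nE}$, some state $\nu$ that is $L$-accessible from $\omega$ satisfies
\[
H_c(\omega^{[k]})\geqslant H_c(\nu^{\otimes k})-\xi\ .
\]
\end{theorem}

On the left there is one system $E$ with no given tensor structure. On the right each round has its own side information. Conditioning on a few samples is a familiar way to remove correlations, see e.g.~\cite{BH13}. Here we pass to a limit in which it produces exact quantum Markov chains. As in the finite-dimensional theory~\cite{HJPW04}, these split the side information into commuting parts. The labels (A1)--(A6) refer to Appendix~\ref{app:oa}.

\begin{proof}
\emph{Step 1: from entropy to tests.} For $0\leqslant\rho\leqslant\sigma$, Frenkel's formula~\cite{Fre23} reads
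\[
\tr\rho(\ln\rho-\ln\sigma)=\tr(\rho-\sigma)+\int_0^1\tr(\sigma-\rho/s)_+\,ds\ .
\]
With $\theta_{u,t}=\sum_{z_1^k}c(u,t|z_1^k)\theta_{z_1^k}$ and $\theta_t=\sum_u\theta_{u,t}$, it gives
\[
-H_c(\theta)\ln2=1-|\cU|+\int_0^1\sum_{u,t}\tr(\theta_t-\theta_{u,t}/s)_+\,ds\ .
\]
The integrand is monotone and lies in $[0,|\cU|]$. Its Riemann sums therefore converge uniformly over all $E$ and all $\theta$. Call an element $y$ of a C*-algebra a \emph{test} if $0\leqslant y\leqslant1$. The Riemann sums have the form
\begin{equation}\label{eq:G}
G(\theta)=\sup_{\text{tests }y_w}\ \sum_w\sum_{z_1^k}g_w(z_1^k)\,\theta_{z_1^k}(y_w)
\end{equation}
for finitely many real functions $g_w$, where the blocks are viewed as functionals. It suffices to prove the theorem with the conclusion $G(\nu^{\otimes k})\geqslant G(\omega^{[k]})-\xi$, for every $G$ of this form.

We may also take all samples to be noisy. The noise matrix is invertible, so noise on the $k$ values, and on the value in $\nu$, is compensated by a change of the $g_w$. Noise on the $L$ further samples can be added by the map on the side information.

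Formula~\eqref{eq:G} makes sense for positive functionals on any C*-algebra. For a family $\psi=(\psi_z)_{z\in\cZ}$ of such functionals, put $\Gamma(\psi)=G(\psi^{\otimes k})$, using the minimal tensor product. Tests from the algebraic tensor product suffice, so $\Gamma$ is weak* lower semicontinuous. It does not increase under restriction to a subalgebra.

\emph{Step 2: a limit of counterexamples.} Suppose that for each $L$ there is a counterexample $\omega_L$, on $Z_1^{n_L}E_L$. Draw independent noisy samples $(I_j,\tilde Z_j)$ from it, indexed by $j\in\ZZ$. Let $\fB_L$ be the C*-algebra of continuous functions from $[n_L]^\ZZ$ to the operators on $E_L$; it describes $E_L$ and all the positions. The samples define a state $\Phi_L$ on $C(\cZ^\ZZ)\otimes\fB_L$. Let $\fB$ be the C*-algebra of bounded sequences $(y_L)$ with $y_L\in\fB_L$. Taking limits along a fixed free ultrafilter, we obtain
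\[
\Phi=\lim_L\Phi_L\quad\text{on }C(\cZ^\ZZ)\otimes\fB\ ,\qquad g^*=\lim_LG(\omega_L^{[k]})\ .
\]
The state $\Phi$ is invariant under finite permutations of $\ZZ$, acting on values and positions together.

We give Eve the values with $j\leqslant0$, so her algebra is $\fC=C(\cZ^{\ZZ_{\leqslant0}})\otimes\fB$. Let $\phi$ be the restriction of $\Phi$ to $\fC$. For a finite set $S$ of positive integers, define $\phi_{z_S}(y)=\Phi(1[\tilde Z_S=z_S]\,y)$ on $\fC$. Because of the noise,
\[
(2|\cZ|)^{-|S|}\,\phi\leqslant\phi_{z_S}\leqslant\phi\ .
\]
Hence all these functionals are faithful and normal on $\cM=p\,\fC^{**}p$, where $p$ is the support of $\phi$. Sequences of optimal tests for the $\omega_L^{[k]}$ belong to $\fB$, so
\begin{equation}\label{eq:gstar}
g^*\leqslant G\bigl((\phi_{z_1^k})_{z_1^k}\bigr)\ .
\end{equation}
By (A5), the right-hand side is the same on $\fC$, on $\fC^{**}$ and on $\cM$.

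\emph{Step 3: commuting subalgebras.} Fix $i\geqslant1$ and a value $z_i$. For $R\subseteq\ZZ\setminus\{i\}$, let $D_R$ be the relative entropy between $\Phi(\,\cdot\,|\tilde Z_i=z_i)$ and $\Phi$ on $C(\cZ^R)\otimes\fB$. It is at most $\zeta$. For finite $R$ it depends only on $|R|$, by symmetry. By (A2) it therefore has the same value for all infinite $R$.

Compare $R=\ZZ_{\leqslant0}$ with $R=\ZZ_{\leqslant0}\cup S$, where $i\notin S$. The relative entropy is preserved under restriction from $C(\cZ^S)\otimes\cM$ to $\cM$. Petz's theorem (A3) then gives, for every $z_S$ and every real $t$,
\begin{equation}\label{eq:cocycle}
[D\phi_{z_iz_S}:D\phi_{z_S}]_t=[D\phi_{z_i}:D\phi]_t=:u_t^{i,z_i}\ .
\end{equation}

Let $\cN_i\subseteq\cM$ be the von Neumann algebra generated by the $u_t^{i,z}$, for all $z$ and $t$. Let $j\geqslant1$ differ from $i$. By~\eqref{eq:cocycle}, $u=u^{i,z}$ is a cocycle for the modular groups of both $\phi$ and $\phi_{z_j}$. So (A1) gives
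\[
\sigma_s^\phi(u_t)=u_s^*u_{s+t}=\sigma_s^{\phi_{z_j}}(u_t)=u_s^{j,z_j}\,\sigma_s^\phi(u_t)\,(u_s^{j,z_j})^*\ .
\]
The first equality shows that $\sigma_s^\phi(\cN_i)=\cN_i$. The whole line then shows that $u_s^{j,z_j}$ commutes with $\cN_i$. Thus the algebras $\cN_1,\cN_2,\dots$ commute with each other.

The algebra $\cN$ generated by $\cN_1,\dots,\cN_k$ is invariant under $\sigma^\phi$. By~\eqref{eq:cocycle} and the chain rule in (A1), it contains $[D\phi_{z_1^k}:D\phi]_t=u_t^{1,z_1}\cdots u_t^{k,z_k}$. By (A4), one conditional expectation onto $\cN$ preserves all the $\phi_{z_1^k}$. The tests in~\eqref{eq:gstar} may therefore be taken from $\cN$.

\emph{Step 4: a mixture of products.} Let $\fA$ be the C*-algebra generated by the $u_t^{1,z}$ with rational $t$. It is separable and weakly dense in $\cN_1$. Finite permutations of the positions $I_1,I_2,\dots$ preserve $\phi$. They thus act on $\cM$, and they permute the upper indices $i$ of the cocycles. This gives *-homomorphisms $\iota_i:\fA\to\cN_i$ with $\iota_i(u_t^{1,z})=u_t^{i,z}$. Since their ranges commute,
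\[
\Psi\Bigl(\bigotimes_{i=1}^r(1_{z_i}\otimes a_i)\Bigr)=\phi_{z_1^r}\bigl(\iota_1(a_1)\cdots\iota_r(a_r)\bigr)
\]
defines a permutation invariant state on the infinite maximal tensor power of $C(\cZ)\otimes\fA$. By (A6), $\Psi=\int\lambda^{\otimes\infty}\,d\mathsf m(\lambda)$ for a probability measure $\mathsf m$ on the states $\lambda=(\lambda_z)$ of $C(\cZ)\otimes\fA$.

By (A5), the tests from $\cN$ may be taken in the image of the $k$-fold maximal tensor power of $\fA$. Tests lift from quotients, and product functionals factor through the minimal tensor product. Inserting the lifted tests into the integral, we find
\begin{equation}\label{eq:mixture}
g^*\leqslant\sup\{\Gamma(\lambda):\lambda\in\operatorname{supp}\mathsf m\}\ .
\end{equation}

\emph{Step 5: selecting a component.} Let $b\geqslant0$ be supported on the tensor factors $S=\{2,\dots,r\}$, with $\Psi(1\otimes b)>0$. The state $\lambda^b=\Psi(\,\cdot\otimes b)/\Psi(1\otimes b)$ is the mean of $\mathsf m$ after reweighting by $\lambda^{\otimes(r-1)}(b)$. Every $\lambda^0\in\operatorname{supp}\mathsf m$ lies in the weak* closure of these states. Indeed, given tests $a_1,\dots,a_l$, take a continuous function $F\geqslant0$ on $[0,1]^l$ that is positive at the point $(\lambda^0(a_i))_i$ and vanishes outside a small neighbourhood of it. Its Bernstein polynomials converge to it uniformly. Evaluated at $(\lambda(a_i))_i$, they have the form $\lambda^{\otimes(r-1)}(b)$, where $b$ is a non-negative combination of tensor products of the $a_i$ and $1-a_i$. By~\eqref{eq:mixture} and semicontinuity, $\Gamma(\lambda^b)>g^*-\xi/2$ for some $b$.

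Put $\fC_S=C(\cZ^S)\otimes\fC$. For $e\in\fC_S^{**}$ with $\Phi(e^*e)>0$, define functionals on $\fC_S^{**}$ by
\[
\psi^e_z(y)=\Phi\bigl(1[\tilde Z_1=z]\,e^*ye\bigr)\big/\Phi(e^*e)\ .
\]
Let $e$ be the square root of the image of $b$ in $C(\cZ^S)\otimes\cM$, scaled to be a contraction. It commutes with $\cN_1$, so $\psi^e$ restricts to $\lambda^b$ on $\fA$. Hence $\Gamma(\psi^e)>g^*-\xi/2$.

Let $\fC_S^0\subset\fC_S$ be the dense subalgebra of elements that depend on finitely many values $\tilde Z_j$. By (A5), $e$ is a strong limit of contractions in $\fC_S^0$, and the corresponding functionals converge in norm. So we may assume that $e\in\fC_S^0$. By (A5) again, a value above $g^*-\xi/2$ is achieved by tests $y_w$ in the algebraic tensor power of $\fC_S^0$.

This value is a continuous function of finitely many expectations of $\Phi$, and $e$ and the $y_w$ involve a fixed finite set of values $\tilde Z_j$ with $j\neq1$. Hence there is an $L$, larger than the size of this set, for which the $L$th components of $e$ and $y_w$ achieve a value above $G(\omega_L^{[k]})-\xi$ and $\Phi_L(e_L^*e_L)>2^{-L}$. By continuity we may let these components depend on finitely many positions only. Positions $I_j$ with $j\neq1$ whose value is not used are independent randomness, which a map on the side information can generate. So $e_L$ defines a state $\nu$ that is $L$-accessible from $\omega_L$ and has $G(\nu^{\otimes k})>G(\omega_L^{[k]})-\xi$. This contradicts the choice of $\omega_L$.
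\end{proof}

\section{Entropy accumulation along a random sample}\label{sec:main}

Given a state $\rho_{Z_1^nE}$ and a block map $c$, we extend $\rho$ as follows. Independently for $j=1,\dots,m$, draw $I_j\in[n]^k$ uniformly and apply $c$ to the $k$ records at these positions, obtaining $(U_j,T_j)$. To allow for statistical tests, we use an analogue of the tradeoff functions of~\cite{DFR20}.

\begin{definition}
A function $f:\cT\to\mathbb R$ is a \emph{collective tradeoff function} for $c$ if $H_c(\nu^{\otimes k})\geqslant\EE_{\nu^{\otimes k}}f(T)$ for all $\nu\in\cQ$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix a product input distribution, a block map $c$, a collective tradeoff function $f$ for $c$, and $\xi>0$. There are constants $\gamma>0$ and $C$ such that the following holds for every device state $\rho_{Z_1^nE}$, every $1\leqslant m\leqslant\gamma n$ and every $\eps\in(0,1)$. If an event $\Omega\subseteq\cT^m$ of positive probability implies $\frac1m\sum_jf(T_j)\geqslant h$, then
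\[
H_{\min}^\eps(U_1^m|I_1^mT_1^mE)_{\rho_{|\Omega}}\geqslant m(h-\xi)-C\log\frac2{\eps\,\rho[\Omega]}\ .
\]
\end{theorem}

The constants do not depend on $n$, on the dimensions or on the batches. The transcript $T$ may depend on the inputs and outputs in any way. A constant $f$ gives~\eqref{eq:informal}.

The proof uses two propositions. Both concern the states that Eve can reach by reading a few positions and post-selecting.

\begin{definition}\label{def:tilt}
Let $V$ be generated by choosing a random set $S\subseteq[n]$ with $|S|\leqslant r$, independently of $Z_1^nE$, and applying a classical channel to $(S,Z_S)$. Write $p(v|z)$ for its distribution given $Z_1^n=z$. A normalised state $\omega$ on $Z_1^n$ with side information $VE$ is a \emph{tilt of $\rho$ of cost $r$} if there are operators $\Lambda_v$ on $E$ such that, for all $z\in\cZ^n$,
\[
\omega_{z,v}=p(v|z)\,\Lambda_v\rho_z\Lambda_v^\dagger\qquad\text{and}\qquad\sum_vp(v|z)\tr(\Lambda_v\rho_E\Lambda_v^\dagger)\leqslant2^r\ .
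\]
\end{definition}

\begin{proposition}\label{prop:acc}
For every block map $c$ and $\xi>0$ there is an $\alpha\in(1,2)$ such that, for all $m$, $n$ and all states $\rho_{Z_1^nE}$,
\[
H^\uparrow_\alpha(U_1^m|I_1^mT_1^mE)_\rho\geqslant m\Bigl(\inf_\omega H_c(\omega^{[k]})-\xi\Bigr)\ ,
\]
where $\omega$ ranges over the tilts of $\rho$ of cost $km$.
\end{proposition}

\begin{proposition}\label{prop:tilt}
Every tilt $\omega$ of cost $r$ of an $n$-round device state satisfies $\bdQ(\omega)\leqslant5\zeta(\zeta r/n)^{1/4}$.
\end{proposition}

The second proposition is proved in Appendix~\ref{app:tilt}.

\begin{proof}[Proof of Proposition~\ref{prop:acc}]
We may assume that $\rho_E>0$. Choose $\eta\in(0,\frac12]$ with $\log\frac1{1-\eta}\leqslant\xi/2$, put $\kappa=|\cT|/\eta$, and let $1<\alpha<1+1/\log(1+2|\cU|)$. Write $B=I_1^mT_1^mE$. Let $\sigma_B$ be obtained from $\rho_B$ by replacing each $T_j$, independently with probability $\eta$, by a uniform symbol. Then $\sigma_B>0$ and $\rho_B\leqslant(1-\eta)^{-m}\sigma_B$, so $D_\alpha(\rho_B\|\sigma_B)\leqslant m\xi/2$. Applying Lemma~\ref{lem:chain} with $A_1=U_1^{j-1}$ and $A_2=U_j$, and summing over $j$, we get
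\begin{equation}\label{eq:sum}
H^\uparrow_\alpha(U_1^m|B)_\rho\geqslant\sum_{j=1}^mH_\alpha(U_j|U_1^{j-1}B)_{\hat\rho^j}-m\xi/2\ .
\end{equation}
The reweighting in $\hat\rho^j$ depends on $T_j$. We show that this dependence is negligible.

\emph{The state $\hat\rho^j$.} Fix $j$. Let $V$ consist of $U_1^{j-1}$ and all $(I_l,T_l)$ with $l\neq j$, and write $w=(v,i,t)$ for a value of $(V,I_j,T_j)$. With $c(t|\cdot)=\sum_uc(u,t|\cdot)$ and sums over $z\in\cZ^n$, define
\[
\Theta_v=\sum_z\sqrt{p(v|z)}\,\langle z|\otimes\rho_z^{1/2},\qquad D_w=\sum_zc(t|z_i)\proj z,\qquad C_{u|w}=\sum_z\frac{c(u,t|z_i)}{c(t|z_i)}\proj z\ ,
\]
where $0/0$ is read as $1/|\cU|$. Then $(C_{u|w})_u$ is a POVM, $\sum_tD_{v,i,t}=\id$, and
\[
\rho_v=\Theta_v\Theta_v^\dagger\ ,\qquad\rho_{u,w}=n^{-k}\,\Theta_vD_w^{1/2}C_{u|w}D_w^{1/2}\Theta_v^\dagger\ .
\]
Write $n^{-k}s_w$ for the block of $\id\otimes\sigma_B$ at $w$. The operator $s_v=\sum_ts_{v,i,t}$ does not depend on $i$, and the noise ensures that $s_v/\kappa\leqslant s_w\leqslant s_v$. By operator monotonicity, $Y_v=\Theta_v^\dagger s_v^{-\alpha'}\Theta_v$ and $Y_w=\Theta_v^\dagger s_w^{-\alpha'}\Theta_v$ satisfy
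\begin{equation}\label{eq:Y}
Y_v\leqslant Y_w\leqslant\kappa^{\alpha'}Y_v\ .
\end{equation}
For a state $\tau=\bigoplus_w\tau_w$, let $[\tau]$ be the state with blocks $\tau_w^{1/2}C_{u|w}\tau_w^{1/2}$. The polar decomposition of $\Theta_vD_w^{1/2}$ shows that, up to an isometry on the conditioning system, $\hat\rho^j$ equals $[\tau]$ with
\[
\tau_w=\frac{n^{-k}}Q\bigl(D_w^{1/2}Y_wD_w^{1/2}\bigr)^\alpha\ ,
\]
where $Q$ is the normalising constant.

\emph{A tilt that ignores round $j$.} Put $Q'=\sum_v\tr Y_v^\alpha$ and
\[
\Lambda_v=Q'^{-1/2}\bigl(s_v^{-\alpha'/2}\rho_vs_v^{-\alpha'/2}\bigr)^{\frac{\alpha-1}2}s_v^{-\alpha'/2}\ .
\]
Then $\Theta_v^\dagger\Lambda_v^\dagger\Lambda_v\Theta_v=Y_v^\alpha/Q'$, so $\omega_{z,v}=p(v|z)\Lambda_v\rho_z\Lambda_v^\dagger$ is normalised. From $\rho_v\leqslant2^ms_v$ and the operator monotonicity of $x^{\alpha-1}$ we get $Q'\|\Lambda_v\|^2\leqslant2^{m(\alpha-1)}$. Since $\sum_v\tr s_v\leqslant|\cU|^m$, data processing gives $Q'\geqslant|\cU|^{-m(\alpha-1)}$. Hence $\|\Lambda_v\|^2\leqslant(2|\cU|)^{m(\alpha-1)}\leqslant2^m$, and $\omega$ is a tilt of cost $km$.

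Applying $c$ to $\omega^{[k]}$ gives the blocks $\Lambda_v\rho_{u,w}\Lambda_v^\dagger$. By the polar decomposition of $\Lambda_v\Theta_vD_w^{1/2}$, this state equals $[\tau']$ up to an isometry on the conditioning system, where
\[
\tau'_w=\frac{n^{-k}}{Q'}\,D_w^{1/2}Y_v^\alpha D_w^{1/2}\ .
\]

\emph{Comparing $\tau$ and $\tau'$.} Let $\mathsf A=\bigoplus_wn^{-k/\alpha}D_w^{1/2}Y_vD_w^{1/2}$. The function $x^\alpha$ is operator convex and $D_w\leqslant\id$, so Jensen's operator inequality gives $\mathsf A^\alpha\leqslant Q'\tau'$. Convexity of the trace function gives $\sum_t\tr(Y_v^{1/2}D_wY_v^{1/2})^\alpha\geqslant|\cT|^{1-\alpha}\tr Y_v^\alpha$. Together with~\eqref{eq:Y}, this yields
\[
Q\geqslant\tr\mathsf A^\alpha\geqslant\kappa^{1-\alpha}Q'\ .
\]
Write $\kappa^{\alpha'}=1+\beta$. By~\eqref{eq:Y}, $Q\tau=(\mathsf A+\beta\mathsf C)^\alpha$ with $0\leqslant\mathsf C\leqslant\mathsf A$. Operator convexity gives
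\[
Q\tau\leqslant(1+\beta)^{\alpha-1}(\mathsf A^\alpha+\beta\mathsf C^\alpha)\leqslant(1+\beta)^{\alpha-1}(Q'\tau'+\beta\mathsf C^\alpha)=:\mathsf G\ .
\]
We also have $Q'\tau'\leqslant\mathsf G$ and $\tr\mathsf G\leqslant(1+\beta)^\alpha Q'=\kappa^{\alpha-1}Q'$. So the state $\mathsf G/\tr\mathsf G$ dominates both $\kappa^{-2(\alpha-1)}\tau$ and $\kappa^{-(\alpha-1)}\tau'$. It follows that $\|\tau-\tau'\|_1\leqslant6(\alpha-1)\ln\kappa$.

The states $[\tau]$ and $[\tau']$ arise from the same measurement on the canonical purifications of $\tau$ and $\tau'$. By the Powers--St{\o}rmer inequality, their distance is at most
\[
\|\tau^{1/2}-\tau'^{1/2}\|_2\leqslant\sqrt{6(\alpha-1)\ln\kappa}\ .
\]
By~\eqref{eq:b9} and~\eqref{eq:afw}, the $j$th term of~\eqref{eq:sum} is thus at least $H_c(\omega^{[k]})-\xi/2$, once $\alpha-1$ is small in terms of $\xi$, $|\cU|$ and $|\cT|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
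We first show that there are $\alpha\in(1,2)$ and $\gamma>0$ with
\begin{equation}\label{eq:renyi}
H^\uparrow_\alpha(U_1^m|I_1^mT_1^mE)_\rho\geqslant m\Bigl(\inf_{\nu\in\cQ}H_c(\nu^{\otimes k})-\xi\Bigr)\ .
\end{equation}
Take $\alpha$ from Proposition~\ref{prop:acc} and $L$ from Theorem~\ref{thm:definetti}, both for $\xi/3$. Let $\omega$ be a tilt of $\rho$ of cost $km$. Adding $L$ samples to $V$ gives a tilt of cost $km+L\leqslant(k+L)\gamma n$. By Proposition~\ref{prop:tilt} and convexity,
\[
\dQ(\omega^{\langle L\rangle})\leqslant5\zeta\bigl(\zeta(k+L)\gamma\bigr)^{1/4}=:\delta\ .
\]
Let $\nu$ be the $L$-accessible state given by Theorem~\ref{thm:definetti}. A post-selection of probability at least $2^{-L}$ increases distances by a factor of at most $2^{L+1}$, and it preserves $\cQ$. So $\dQ(\nu)\leqslant2^{L+1}\delta$, and $\nu^{\otimes k}$ is within $k2^{L+2}\delta$ of the $k$th power of an element of $\cQ$. For small $\gamma$, the resulting error in~\eqref{eq:afw} is at most $\xi/3$. This proves~\eqref{eq:renyi}.

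To include $f$ we pad the output with fresh randomness, following~\cite{DFR20}. Let $\bar f=\max f$. Extend the private output of $c$ by a value $W$, drawn given $T=t$ from a distribution with Shannon entropy $\bar f-f(t)$. The extended block map has entropy at least $\bar f$ on $\nu^{\otimes k}$ for all $\nu\in\cQ$. Applying~\eqref{eq:renyi} to it, and then~\eqref{eq:b5}, we get
\[
H^\uparrow_\alpha(U_1^mW_1^m|I_1^mT_1^mE)_{\rho_{|\Omega}}\geqslant m(\bar f-\xi)-\frac\alpha{\alpha-1}\log\frac1{\rho[\Omega]}\ .
\]
Given any $t_1^m\in\Omega$, the string $W_1^m$ is independent of all other systems. Its R\'enyi entropy is at most its Shannon entropy, hence at most $m(\bar f-h)$. Moreover, $2^{-\alpha'H^\uparrow_\alpha}$ is the average of its values conditioned on a classical part of the side information~\cite[Proposition 5.1]{Tom16}. Removing $W_1^m$ therefore lowers the left-hand side by at most $m(\bar f-h)$. The theorem follows from~\eqref{eq:b10}, with $C=2/(\alpha-1)$.
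\end{proof}

\section{Applications to key distribution}\label{sec:app}

In an \emph{$n$-round protocol}, Alice and Bob use the device $n$ times. They have private randomness and may exchange any bounded number of authenticated public bits, at any time. Their inputs may be secret and adaptive. At the end they output keys $K_A,K_B\in\{0,1\}^\ell$ or abort publicly. By convention, Alice draws a fresh uniform $K_A$ upon an abort.

Let $P$ be a \emph{quantum behaviour}, that is, the conditional output distribution of some one-round device. A protocol for $P$ has \emph{error $\eps$} against a class of devices if the following hold.
\begin{itemize}
\item If the rounds are independent with behaviour $P$, the probability of an abort or of $K_A\neq K_B$ is at most $\eps$.
\item For every device in the class, the probability that $K_A\neq K_B$ without an abort is at most $\eps$.
\item For every device in the class, the joint state of $K_A$, the transcript and $E$ is within distance $\eps$ of the state in which $K_A$ is replaced by an independent uniform string.
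\end{itemize}
The capacities $\Ccol(P)$ and $\Cseq(P)$ are the suprema of the asymptotic rates $\ell/n$ achievable with vanishing error against collective attacks and against sequential devices, respectively.

\subsection{Collective attacks decide feasibility}

\begin{theorem}\label{thm:key}
Suppose that some protocol for $P$ produces one key bit with error $1/100$ against collective attacks. Then there is an $R>0$ such that, for all large $n$, some $n$-round protocol for $P$ produces $\lfloor Rn\rfloor$ bits with error $2^{-Rn}$ against all devices, including the sequential and the parallel ones. This protocol uses independent uniform inputs and communicates only after the last round.
\end{theorem}

\begin{proof}
We first turn the given protocol, with $N$ rounds say, into a block map for uniform $\mu$. Split $k$ records into $N$ equal groups. When the protocol calls for inputs $(x,y)$, Alice announces which records in the next group have $X_i=x$, and Bob announces which have $Y_i=y$. They use the outputs of the first record where both match, and abort if there is none. We choose $k$ so that this abort has total probability at most $0.01$.

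The inputs are uniform, so the distribution of these announcements does not depend on $(x,y)$. Under a collective attack, Eve's systems for the unused records are independent of their inputs, and their outputs are never used. Conditioned on any announcements that cause no abort, the run is therefore a run of the given protocol, together with independent systems. Let $U$ be Alice's key bit and $T$ the whole transcript. By~\eqref{eq:afw} with $\delta=0.01$, the resulting block map has $H_c(\nu^{\otimes k})\geqslant0.89$ for all $\nu\in\cQ$.

Take $\gamma$ from Theorem~\ref{thm:main} for $f=0.89$ and $\xi=0.04$, decrease it so that $k^2\gamma\leqslant0.01$, and let $m=\lfloor\gamma n\rfloor$. The new protocol is as follows. All hash functions are two-universal, chosen independently and announced.
\begin{enumerate}
\item Run the device for $n$ rounds on private uniform inputs.
\item Alice announces $I_1^m$. On each block, Alice and Bob run the procedure above and obtain bits $U_j$ and $U'_j$.
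\item Alice sends a $\lceil0.3m\rceil$-bit hash of $U_1^m$. Bob looks for a matching string that differs from his own in at most $0.04m$ places. They compare a further $\lceil0.1m\rceil$-bit hash, and abort if either step fails.
\item They hash their strings to $\lfloor0.2m\rfloor$ bits.
\end{enumerate}

Suppose the rounds are independent with behaviour $P$. Given the earlier blocks, the positions of block $j$ are distinct and new except with probability $k^2\gamma$. So $U_j\neq U_j'$ has conditional probability at most $0.03$. By Azuma's inequality, more than $0.04m$ differences occur with probability $2^{-\Omega(m)}$. The Hamming ball of this radius has at most $2^{0.25m}$ elements, so Bob recovers $U_1^m$ except with probability $2^{-\Omega(m)}$.

For an arbitrary device, different strings pass the comparison with probability at most $2^{-0.1m}$. For large $m$, Theorem~\ref{thm:main} with the certain event gives $H^\eps_{\min}(U_1^m|I_1^mT_1^mE)\geqslant0.8m$ with $\eps=2^{-\Omega(m)}$. Step 3, including the decision to abort, lowers this by at most $0.4m+3$. The leftover hash lemma~\cite{Ren05,Tom16} now gives secrecy with error $2^{-\Omega(m)}$.
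\end{proof}

A key can be truncated to one bit, and collective attacks are sequential devices. We thus obtain~\eqref{eq:iff}.

\begin{corollary}\label{cor:iff}
For every quantum behaviour $P$, we have $\Ccol(P)>0$ if and only if $\Cseq(P)>0$.
\end{corollary}

\subsection{Collective attacks do not decide the rate}

\begin{theorem}\label{thm:gap}
For every integer $d\geqslant2$ there is a quantum behaviour $P$ with $\Ccol(P)\geqslant\log d-1$ and $\Cseq(P)\leqslant2$.
\end{theorem}

We start from the chained correlations of Barrett, Kent and Pironio~\cite{BKP06}. The boxes share a maximally entangled pair of qudits. On inputs $x,y\in\{0,\dots,M-1\}$ they measure in the bases
\[
d^{-1/2}\sum_{j=0}^{d-1}e^{2\pi\mathrm ij(a-x/M)/d}|j\rangle\qquad\text{and}\qquad d^{-1/2}\sum_{j=0}^{d-1}e^{-2\pi\mathrm ij(b-y/M)/d}|j\rangle\ ,\qquad a,b\in\ZZ_d\ .
\]
The outcomes have probability $p_{xy}(a-b)/d$, where $p_{xy}(l)=|\frac1d\sum_je^{2\pi\mathrm ij(l-(x-y)/M)/d}|^2$. If $x=y$, then $b=a$. If $x=y+1$, then $b=a$ except with probability $4/M^2$, because $1-|\EE e^{\mathrm i\vartheta}|^2\leqslant\operatorname{Var}\vartheta$. If $(x,y)=(0,M-1)$, then $b=a+1$ except with the same probability.

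We now hide these correlations behind a mask that is expensive to remove. The boxes share uniform strings $r,s\in\{0,1\}^N$. The behaviour $P$ is defined as follows.
\begin{itemize}
\item On input $x$, Alice's box outputs $\mathbf a=(r,a)$.
\item On input $y$, Bob's box outputs $\mathbf b=(s,b')$, where $b'=b+\sum_jr_js_j\bmod d$.
\item Bob has $N$ further \emph{check inputs}. On the $j$th of them, his box outputs only $\mathbf b=r_j$.
\end{itemize}
The theorem follows from the next two claims, by choosing first $M$ and then $N$.

\begin{claim}
If $M$ is large enough in terms of $d$, then $\Ccol(P)\geqslant\log d-1$ for every $N$.
\end{claim}

\begin{proof}
Consider a one-round device whose output distribution is within $\delta$ of $P$ for each pair of inputs. Outputs of the wrong format are replaced by default values. We may take the state $|\psi\rangle$ to be pure and the measurements to be projective. Below, $o(1)$ tends to zero with $\delta$, uniformly over devices, for fixed $d,M,N$.

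Let $R_j^x$ be Alice's observable $(-1)^{r_j}$ on input $x$, and let $R'_j$ be Bob's observable for the $j$th check. Then $\|(R_j^x-R'_j)|\psi\rangle\|\leqslant2\sqrt\delta$. Replacing one factor at a time, we see that $\prod_j\frac12(1\pm R_j^x)|\psi\rangle$ is within $N\sqrt\delta$ of a vector that does not depend on $x$. So the joint state of $r$, $Q_B$ and $E$ is independent of $x$ up to $o(1)$.

Let $\theta^x$ be the state of $(r,a)$ and $E$ on input $x$. Let $\theta^{x,y}$ be the state of $(r,\,b'-\sum_jr_js_j)$ and $E$ on inputs $(x,y)$. For $x<M-1$, the three distances along the chain
\[
\theta^x,\quad\theta^{x,x},\quad\theta^{x+1,x},\quad\theta^{x+1}
\]
are at most $\delta$, $o(1)$ and $4/M^2+\delta$. In the same way, $\theta^{M-1}$ is linked to $\theta^0$ with $a$ shifted by one. Hence this shift moves $\theta^0$ by at most $4/M+o(1)$. Averaging over all shifts, $\theta^0$ is within $4d/M+o(1)$ of a state in which $a$ is uniform and independent of $r$ and $E$. By~\eqref{eq:afw}, the entropy of $a$ given $r$ and $E$ is at least $\log d-1$, if $M$ is large and $\delta$ is small.

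The protocol tests each input pair on $\lfloor\sqrt n\rfloor$ rounds and aborts unless the frequencies are within $\delta/2$ of $P$. In the other rounds it uses $x=y=0$, and Alice announces $r$. With honest boxes Bob then knows $a$. They compare hashes of $\lfloor\sqrt n\rfloor$ bits and apply privacy amplification. A collective attack that is not within $\delta$ of $P$ is rejected with probability tending to one. For all others, the Asymptotic Equipartition Property gives secrecy at any rate below $\log d-1$.
\end{proof}

\begin{claim}
If $N$ is large enough in terms of $d$ and $M$, then every $n$-round protocol for $P$ with a key of $2n$ bits has error at least $\frac12-o(1)$ against sequential devices, as $n\to\infty$.
\end{claim}

The attack encodes the past in the masks. A transcript that says much about the later masks lets Eve decode the earlier rounds. A transcript that says little about them cannot exploit the later correlations. For the second case we use a norm bound, in the spirit of hypercontractive bounds on common randomness~\cite{BM11}, and compare with conditionally independent keys, as in~\cite{TW15}.

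\begin{proof}
\emph{The attack.} Let $w_i=(x_i,y_i,a_i,b_i)$ be the unmasked record of round $i$, with $b_i=0$ for a check input. It lies in a set $\cW$ of size at most $M(M+N)d^2$. Eve chooses a uniformly random function $F$ from strings over $\cW$ of length less than $n$ to $\{0,1\}^{2N}$, and keeps a copy. The boxes measure fresh entangled pairs honestly, store the $w_i$ in their joint memory, and use
\[
(r_i,s_i)=F(w_1^{i-1})\ .
\]
No argument of $F$ is used twice. So Alice and Bob see exactly independent rounds with behaviour $P$. Each string $w\in\cW^n$ determines a full record $z(F,w)\in\cZ^n$.

\emph{A norm bound.} Put $\tau=3+\log(d|\cW|)$ and $q=8\tau$, and let $\frac1p+\frac1q=1$. Let $G_{xy}(\mathbf a,\mathbf b)$ be the density of $P(\cdot|x,y)$ with respect to independent uniform outputs of the right format. Expectations and norms refer to these uniform distributions. We claim that for large $N$, all inputs and all $f,g\geqslant0$,
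\begin{equation}\label{eq:norm}
\EE\bigl[G_{xy}(\mathbf a,\mathbf b)f(\mathbf a)g(\mathbf b)\bigr]\leqslant2\|f\|_p\|g\|_p\ .
\end{equation}
For a check input this follows from $G_{xy}\leqslant2$. Otherwise, Fourier expansion of $p_{xy}$ gives
\[
G_{xy}=1+\sum_{l=1}^{d-1}\hat p_l\,e^{2\pi\mathrm il(a-b'+\sum_jr_js_j)/d}\ ,\qquad|\hat p_l|\leqslant1\ .
\]
Each exponential is a kernel of norm $1$ from $L_1$ to $L_\infty$. Its norm on $L_2$ is the $N$th power of the norm of $\frac12\bigl(\begin{smallmatrix}1&1\\1&e^{2\pi\mathrm il/d}\end{smallmatrix}\bigr)$. This matrix has rank two and Hilbert--Schmidt norm one, so its norm is at most some $\lambda<1$ that depends only on $d$. By Riesz--Thorin interpolation, \eqref{eq:norm} holds with the constant $1+d\lambda^{2N/q}$. As $q=O(\log N)$, this is at most $2$ for large $N$. The kernels are non-negative, so induction extends~\eqref{eq:norm} to any $l$ rounds, with the constant $2^l$.

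\emph{Light records.} For any protocol, the probability of a transcript $t$, keys $k_A,k_B$ and a record $z_1^n$ factorises as
\[
f(t,k_A,x_1^n,\mathbf a_1^n)\ g(t,k_B,y_1^n,\mathbf b_1^n)\ \prod_iP(\mathbf a_i,\mathbf b_i|x_i,y_i)\ ,
\]
where $f$ and $g$ collect the probabilities of Alice's and Bob's choices. Call $(t,k,z_1^n)$ \emph{$j$-heavy} if $f(t,k,x_1^n,\mathbf a_1^n)$ exceeds $2^{\tau n}$ times its average over uniform $\mathbf a_j^n$, or if the same holds for $g$ and $\mathbf b_j^n$. Otherwise call it \emph{$j$-light}. Every triple is $(n+1)$-light. We apply these words to a run through its triple $(T,K_A,Z_1^n)$.

Let $\Pr_j$ refer to the experiment in which rounds $j,\dots,n$ give independent uniform outputs. Fix $t$, $k_A=k_B$, all inputs and $z_1^{j-1}$, and view $f$ and $g$ as functions of the remaining outputs. After setting its heavy values to zero, $f$ has $p$-norm at most $2^{\tau n/q}\EE f=2^{n/8}\EE f$, and likewise for $g$. By~\eqref{eq:norm}, the probability of the fixed values together with $j$-lightness is at most $2^{5n/4}$ times the probability of these values under $\Pr_j$.

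Under $\Pr_j$, the two keys are independent given $(T,Z_1^{j-1})$. Let $\mathcal L(t,z_1^{j-1})$ be the set of values of $K_A$ with conditional probability above $2^{-3n/2}$ in that experiment. It has at most $2^{3n/2}$ elements, and $\Pr_j[K_A=K_B\notin\mathcal L]\leqslant2^{-3n/2}$. Hence, in the real experiment,
\begin{equation}\label{eq:light}
\Pr\bigl[K_A=K_B\notin\mathcal L(T,Z_1^{j-1})\text{ and the run is $j$-light}\bigr]\leqslant2^{-n/4}\ .
\end{equation}

\emph{Heavy records.} Fix $j\leqslant n$, a key value $k$ and a candidate $w\in\cW^n$. Condition on the actual run and on the values of $F$ at strings shorter than $j-1$. Suppose that $w_1^{j-1}$ differs from the true prefix. Then the masks of $z(F,w)$ in rounds $j,\dots,n$ are still independent and uniform. So each party's outputs in these rounds have density at most $d^n$ with respect to the uniform distribution. By Markov's inequality, $(T,k,z(F,w))$ is $j$-heavy with probability at most $2d^n2^{-\tau n}$. Take the union over all $j$, $k$ and $w$. Except with probability
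\[
n\,2^{2n}|\cW|^n\cdot2d^n2^{-\tau n}=2n2^{-n}\ ,
\]
every $j$-heavy candidate agrees with the actual record in rounds $1,\dots,j-1$.

\emph{Eve's list.} For each $j\leqslant n$, Eve uses $(T,F)$ to look for a $j$-heavy candidate. If there is one, she notes all $|\cZ|$ one-round extensions of its first $j-1$ rounds. She also notes the empty string. Let $J$ be the least $j$ for which the run is $j$-light. If $J>1$, the run itself is a $(J-1)$-heavy candidate. So she has noted $Z_1^{J-1}$, except with probability $2n2^{-n}$.

Eve outputs the union of the sets $\mathcal L(T,\cdot)$ over the noted strings. By~\eqref{eq:light}, summed over $j$, this list contains $K_A$ with probability at least $\Pr[K_A=K_B]-o(1)$. It has at most $(n|\cZ|+1)2^{3n/2}$ elements, so it contains an independent uniform $2n$-bit string with probability $o(1)$. A protocol with error $\eps$ therefore satisfies $1-\eps\leqslant\eps+o(1)$.
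\end{proof}

\section{Conclusions}\label{sec:concl}

In the model considered here, whether a behaviour yields device-independent key can be settled under the IID assumption, whatever post-processing is used. How much key it yields cannot be settled in this way. The equality of rates that entropy accumulation gives for the standard protocols does not extend to capacities.

Several questions remain. Our proof of Theorem~\ref{thm:definetti} gives no bound on $L$. All other steps are explicit, so such a bound would give an explicit rate in Theorem~\ref{thm:key}. The attack of Theorem~\ref{thm:gap} uses large alphabets and lets the boxes communicate between rounds. We do not know whether there is a gap for binary outputs, or for boxes that are isolated from each other. Finally, we have only considered a single run. The reuse of devices~\cite{BCK13} is a separate problem.

\appendix

\section{Facts about operator algebras}\label{app:oa}

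Let $\phi,\psi,\chi$ be faithful normal positive functionals on a von Neumann algebra $\cM$. We write $\sigma^\phi$ for the modular group and $u_t=[D\psi:D\phi]_t$ for the Connes cocycle. For matrices, these are $\sigma_t^\phi(y)=\phi^{\mathrm it}y\phi^{-\mathrm it}$ and $u_t=\psi^{\mathrm it}\phi^{-\mathrm it}$. Rescaling $\psi$ multiplies $u_t$ by a scalar.

\begin{itemize}
\item[(A1)] The $u_t$ form a strongly continuous family of unitaries which, given $\phi$, determines $\psi$. They satisfy $u_{s+t}=u_s\sigma_s^\phi(u_t)$, $\sigma_t^\psi=u_t\sigma_t^\phi(\cdot)u_t^*$ and $[D\chi:D\phi]_t=[D\chi:D\psi]_t\,u_t$. The cocycle respects isomorphisms and direct sums. It is unchanged when both functionals are composed with a faithful normal conditional expectation onto $\cM$~\cite{Tak}.

\item[(A2)] The relative entropy of two states on a C*-algebra equals that of their normal extensions to the bidual. For an increasing sequence of unital subalgebras with dense union, it is the supremum of the relative entropies of the restrictions~\cite[Chapter 5]{OP93}.

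\item[(A3)] Let $\psi,\phi$ be states with finite relative entropy, and let $\cN\subseteq\cM$ be a von Neumann subalgebra. The following are equivalent: restriction to $\cN$ preserves the relative entropy; all $u_t$ lie in $\cN$; $u_t$ is the cocycle of the two restrictions for all $t$~\cite{Pet86}.

\item[(A4)] If $\cN$ is invariant under $\sigma^\phi$, there is a faithful normal conditional expectation $\mathcal E$ onto $\cN$ with $\phi\circ\mathcal E=\phi$~\cite{Tak}. If the conditions of (A3) hold as well, then $\psi\circ\mathcal E=\psi$. Indeed, by (A1) both sides have the same cocycle relative to $\phi$.

\item[(A5)] (Kaplansky's density theorem~\cite{Tak}.) Every contraction in $\cM$ is a strong limit of contractions from any weakly dense *-subalgebra. Taking $e^*e$, every test is a weak limit of tests from that subalgebra.

\item[(A6)] Every permutation invariant state on the infinite maximal tensor power of a unital C*-algebra is a mixture of states $\lambda^{\otimes\infty}$. This is due to St{\o}rmer~\cite{Sto69} for the minimal tensor product; for the maximal one see~\cite{LGG23}.
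\end{itemize}

\section{Single rounds of a tilted device}\label{app:tilt}

We prove Proposition~\ref{prop:tilt} in four steps. The first expresses a tilt through conditioning on classical events.

\begin{lemma}\label{lem:mix}
A tilt of cost $r$ of a device state $\rho$ is a mixture of states $\proj v\otimes\tilde\rho_{|Z_S=z_S}$, where $|S|\leqslant r$ and $\tilde\rho$ is a device state with the same batches. The mean of $d=-\log\tilde\rho[Z_S=z_S]$ is at most $\zeta r$.
\end{lemma}

\begin{proof}
Let $\tilde\rho$ be the normalisation of $\Lambda_v\rho\Lambda_v^\dagger$, and give $(S,z_S,v)$ the weight $p(S)\,p(v|S,z_S)\tr(\Lambda_v\rho_{z_S}\Lambda_v^\dagger)$. This reproduces the tilt. The mean of $2^d$ is at most
\[
\sum_{S,z_S,v}p(S)\,p(v|S,z_S)\tr(\Lambda_v\rho_E\Lambda_v^\dagger)\leqslant|\cZ|^r\,\EE_z\sum_vp(v|z)\tr(\Lambda_v\rho_E\Lambda_v^\dagger)\leqslant2^{\zeta r}\ ,
\]
where $z\in\cZ^n$ is uniform. Jensen's inequality completes the proof.
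\end{proof}

The next lemma is the embedding argument from the parallel repetition of games with product inputs~\cite{JPY14,CS14}, with Eve's system carried along. A related statement for anchored games appears in~\cite{MD25}.

\begin{lemma}\label{lem:par}
Let $\rho$ be the state of a parallel device with $n$ rounds. If $\rho[Z_S=z_S]=2^{-d}$, then $\bdQ(\rho_{|Z_S=z_S})\leqslant|S|/n+2\sqrt{d/n}$. Consequently, every tilt $\omega$ of $\rho$ of cost $r$ has $\bdQ(\omega)\leqslant3\sqrt{\zeta r/n}$.
\end{lemma}

\begin{proof}
Enlarge $E$ so that the initial state is pure. Fix the inputs in $S$ to the values in $z_S$. Let each party prepare its other inputs coherently, with a copy, and measure coherently. Call their total systems $\mathsf A$ and $\mathsf B$. Project onto the outputs in $z_S$, which succeeds with probability at least $2^{-d}$, and let $|\varphi\rangle$ be the normalised result. Measuring its input and output registers gives $\rho_{|Z_S=z_S}$.

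Before the projection, Alice's inputs $X$ outside $S$ are independent of $\mathsf BE$. Dropping her projector gives $\varphi_{X\mathsf BE}\leqslant2^d\mu_X^{\otimes(n-|S|)}\otimes\sigma_{\mathsf BE}$ with $\tr\sigma\leqslant1$. By subadditivity of the conditional entropy, the numbers $d_i=D(\varphi_{X_i\mathsf BE}\|\mu_X\otimes\varphi_{\mathsf BE})$ satisfy
\[
\sum_{i\notin S}d_i\leqslant D\bigl(\varphi_{X\mathsf BE}\,\big\|\,\mu_X^{\otimes(n-|S|)}\otimes\varphi_{\mathsf BE}\bigr)\leqslant d\ .
\]
Fix $i\notin S$ and let $\Pi_x$ project onto $X_i=x$. The root fidelity of the two states that define $d_i$ is at least $2^{-d_i/2}\geqslant1-d_i/2$. By Uhlmann's theorem there are unitaries $W_x$ on $\mathsf A$ with
\[
\sum_x\bigl\|\Pi_x|\varphi\rangle-\sqrt{\mu_X(x)}\,W_x|\varphi\rangle\bigr\|^2\leqslant d_i\ .
\]
Define $d_i'$, $\Pi'_y$ and $W'_y$ in the same way for Bob. Operators on $\mathsf A$ and $\mathsf B$ commute, so the triangle inequality gives
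\[
\Bigl(\sum_{x,y}\bigl\|\Pi_x\Pi'_y|\varphi\rangle-\sqrt{\mu(x,y)}\,W_xW'_y|\varphi\rangle\bigr\|^2\Bigr)^{1/2}\leqslant\sqrt{d_i}+\sqrt{d'_i}\ .
\]
Consider the one-round device that starts in $|\varphi\rangle$, applies $W_x$ and $W'_y$, and reads the $i$th output registers. Its state is within $\sqrt{d_i}+\sqrt{d_i'}$ of the marginal of $\rho_{|Z_S=z_S}$ on $Z_iE$. Averaging over $i$ proves the first claim. The second follows from Lemma~\ref{lem:mix}, convexity and $\bdQ\leqslant1$.
\end{proof}

To handle several batches we need a consequence of the multivariate Golden--Thompson inequality, which is put to a similar use in~\cite{MD24}. Let $\beta_0(t)=\frac\pi2(\cosh(\pi t)+1)^{-1}$, a probability density on $\mathbb R$.

\begin{lemma}\label{lem:gt}
Let $\rho_{AB}$ and $\omega_{AB}$ be invertible states, let $\Delta=D(\omega_{AB}\|\rho_{AB})-D(\omega_B\|\rho_B)$, and let $\Lambda_t=\omega_B^{(1+\mathrm it)/2}\rho_B^{-(1+\mathrm it)/2}$. Then $\omega_{AB}$ is within distance $\sqrt\Delta$ of $\bar\omega=\int\beta_0(t)\,\Lambda_t\rho_{AB}\Lambda_t^\dagger\,dt$.
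\end{lemma}

\begin{proof}
For Hermitian $K$, the Gibbs variational principle and the four-matrix inequality of~\cite{SBT17} give
\[
\tr(\omega K)-\Delta\ln2\leqslant\ln\tr\exp(K+\ln\omega_B-\ln\rho_B+\ln\rho_{AB})\leqslant\ln\tr(e^K\bar\omega)\ .
\]
Let $\delta$ be the distance between $\omega$ and $\bar\omega$, and let $\Pi$ be a projector with $\tr\Pi(\omega-\bar\omega)=\delta$. For $K=4\delta\Pi$, Hoeffding's lemma bounds the right-hand side by $4\delta\tr(\Pi\bar\omega)+2\delta^2$. Hence $2\delta^2\leqslant\Delta\ln2$.
\end{proof}

\begin{lemma}\label{lem:general}
For every device state $\rho_{Z_1^nE}$ and every state $\omega_{Z_1^nE}$, we have $\bdQ(\omega)\leqslant5\zeta\bigl(D(\omega\|\rho)/n\bigr)^{1/4}$.
\end{lemma}

\begin{proof}
We may assume that $D(\omega\|\rho)$ is finite. For a parallel device we prove the stronger bound
\begin{equation}\label{eq:stronger}
\bdQ(\omega)\leqslant5\zeta(\Delta/n)^{1/4}\ ,\qquad\Delta=D(\omega\|\rho)-D(\omega_E\|\rho_E)\ .
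\end{equation}
Restrict $E$ to the support of $\rho_E$. By mixing $\omega$ with a little of $\rho$ and using continuity, we may also assume that $\omega_E>0$.

Let $V_l$ consist of $l$ noisy samples, and let $q>0$. The numbers $D(\omega_{V_lE}\|\rho_{V_lE})$ increase with $l$, from $D(\omega_E\|\rho_E)$ to at most $D(\omega\|\rho)$. So for some $0\leqslant l\leqslant qn$, the step from $l$ to $l+1$ is at most $\Delta/(qn)$. Apply Lemma~\ref{lem:gt} with $B=V_lE$ and with $A$ the next noisy sample. The noise makes both states invertible.

The operators $\Lambda_t$ are block diagonal in the value $v$ of $V_l$. The states $\omega^t=\Lambda_t\rho_{Z_1^nB}\Lambda_t^\dagger$ have marginal $\omega_B$. Because of the noise, $p(v|z)\leqslant2^{\zeta l}p(v|z')$ for all $z,z'$. Therefore
\[
\sum_vp(v|z)\tr(\Lambda_{t,v}\rho_E\Lambda_{t,v}^\dagger)\leqslant2^{\zeta l}\tr\omega^t=2^{\zeta l}\ ,
\]
and $\omega^t$ is a tilt of cost $\zeta l$. Lemma~\ref{lem:par} gives $\bdQ(\omega^t)\leqslant3\zeta\sqrt q$, and the same holds for the average $\bar\omega=\int\beta_0(t)\,\omega^t\,dt$.

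The states $\omega$ and $\bar\omega$ agree on $B$, so removing the noise from the last sample exactly doubles their distance. The mean distance between $\omega_{Z_iB}$ and $\bar\omega_{Z_iB}$ is thus at most $2\sqrt{\Delta/(qn)}$. Hence
\[
\bdQ(\omega)\leqslant2\sqrt{\Delta/(qn)}+3\zeta\sqrt q\ .
\]
Letting $q\to\sqrt{\Delta/n}$ proves~\eqref{eq:stronger}.

For a general device, each batch is a parallel device whose side information consists of $E$ and the records of the earlier batches. Apply~\eqref{eq:stronger} to each batch. The corresponding quantities $\Delta$ telescope to at most $D(\omega\|\rho)$. The lemma follows by concavity of $x^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tilt}]
Each component in Lemma~\ref{lem:mix} has $D(\tilde\rho_{|Z_S=z_S}\|\tilde\rho)=d$. Apply Lemma~\ref{lem:general} to it. Then average, using the convexity of $\bdQ$ and the concavity of $x^{1/4}$.
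\end{proof}

\end{document}
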